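# Optimism in Mean Square: A Short Regret Proof for Ranking with Popularity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When users respond to both the quality and the popularity of items, a recommender sees only the combined effect, although welfare depends on quality. Tennenholtz et al. (2023) state an $\tilde O(\sqrt T)$ regret bound for their QP Ranker under a variability condition on the user population. We give a short, self-contained proof of this bound. The main step is to take the $L^2$ norm, over users, of the inequality that defines the ranker's choice. The estimation error at the optimal slate is then absorbed into the left-hand side, and the design matrix never has to be compared with its expectation. The only tail bound we use is Markov's inequality, and the result holds both in expectation and with high probability. The original exploration bonus can be read in three ways. We prove the bound for the two readings that account for the dependence of the slate on the user, and show that it fails for the third.

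## 1 Introduction

Recommender systems learn from selections, and selections are shaped by what other users have already chosen. An item may be selected often because it is good, or merely because it is popular. A ranker that aims to maximize user welfare has to tell these causes apart.

Tennenholtz et al. [11] model this situation as a multinomial logit bandit in which popularity grows with selections until it saturates. They show that linear regret is unavoidable in general. Their main result, Theorem 3 of [11], states that under a variability condition an optimistic algorithm, the *QP Ranker*, has regret of order

$$
F(T)=M^{2.5}d\sqrt T\left(\sqrt M+\frac1{\sqrt{1-\rho}}\right)\log\left(1+\frac{TL}{d}\right)\sqrt{\log\frac1\delta}.
$$

Here $M$ is the slate size, $d$ the feature dimension, $L$ a bound on the parameters, $\rho$ the variability parameter and $\delta$ the failure probability. Their $O$-notation suppresses a saturation constant that is independent of $T$.

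The argument in [11], which is the only one we know, has several layers. It controls saturation by a coupling, a binomial tail bound and two union bounds. It imports two estimation results for multinomial bandits from [2]. It then separates quality from popularity by comparing a block of the design matrix with the whole matrix. This last step applies a population inequality to an empirical matrix, and so requires a further argument.

We replace these layers by three short ones. Quality is separated from popularity by the triangle inequality in $L^2$ (Lemma 1). The confidence bound comes from one Gaussian integral (Lemma 2). Saturation is handled by counting selections (Lemma 3). The first of these is the new step, while the other two adapt standard tools, credited in Section 5. No result of [11] or [2] is used.

Section 2 describes the idea, Section 3 fixes the model, and Section 4 states the theorem. Appendix A discusses the reading of the original statement. The complete proof is in Appendices B and C.

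## 2 Optimism Across the Population

The usual analysis of an optimistic algorithm shows that the bonus exceeds the estimation error for every user and slate. That route is unavailable here. For a particular user, the ranker may know the sum of quality and popularity accurately, and so give a small bonus, while knowing little about quality. Variability bounds the error by the bonus only in mean square over users.

This turns out to be enough. For a given user, let $g$ be the gap in value between the optimal and the chosen slate. Let $e^*,e$ be the absolute estimation errors at these two slates, and $\epsilon^*,\epsilon$ their bonuses. The ranker's choice gives

$$
g+\epsilon^*\le e^*+e+\epsilon .
$$

Every term is nonnegative, so we may take $L^2$ norms. Suppose that each error has at most two thirds of the norm of its bonus. Then $\|e^*\|\le\frac23\|g+\epsilon^*\|$ can be moved to the left, which leaves $\|g\|\le5\|\epsilon\|$. It remains only to sum the bonuses of the chosen slates.

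## 3 Problem Definition

The model is that of [11], in matrix notation.

### 3.1 Setup

There is a finite corpus $\mathcal D$ with $|\mathcal D|\ge2$, and a set $\mathcal S$ of ordered slates of $M$ items. In round $t$, a user $u_t$ is drawn independently from a fixed distribution. The ranker sees $u_t$ and presents $s_t\in\mathcal S$. The user selects a position $c_t\in\{0,1,\dots,M\}$, where $0$ means no selection. We write $n_t(I)$ for the number of selections of item $I$ before round $t$, and $\mathbb E_{t-1},\mathbb P_{t-1}$ for conditioning on the first $t-1$ rounds.

A *rule* is a measurable map $\pi$ from users to slates. For a function $h(u,s)$, put $h^\pi(u)=h(u,\pi(u))$ and $\|h^\pi\|_{L^2}=(\mathbb E_u\,h^\pi(u)^2)^{1/2}$. Here $\mathbb E_u$ averages over a fresh user, with the past held fixed.

We use $|\cdot|$ for the Euclidean and Frobenius norms. For $V\succ0$, $x\in\mathbb R^d$ and $\Delta\in\mathbb R^{M\times d}$, let $\|x\|_V^2=x^\top Vx$ and $\|\Delta\|_V^2=\operatorname{tr}(\Delta V\Delta^\top)$. By Cauchy–Schwarz, $|\Delta x|\le\|\Delta\|_V\|x\|_{V^{-1}}$.

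### 3.2 User Choice Model

For $a\in\mathbb R^M$, set $a_0=0$ and

$$
z_i(a)=\frac{e^{a_i}}{\sum_{j=0}^Me^{a_j}}\quad(0\le i\le M),\qquad z(a)=(z_1(a),\dots,z_M(a)).
$$

The user selects position $i$ with probability $z_i(a_t)$, where the *disposition*

$$
a_t=q(u_t,s_t)+p_t(u_t,s_t)+r
$$

is the sum of quality, popularity bias and a known rank bias.

### 3.3 Optimality Criterion

The utility of round $t$ is $U_t=\langle q(u_t,s_t),z(a_t)\rangle$. Let $v^*$ be the supremum of $\mathbb E\sum_{t\le T}U_t$ over all rankers, including those that know the model and plan ahead. Define

$$
R_T=v^*-\sum_{t=1}^T\mathbb E_{t-1}U_t,\qquad \operatorname{Reg}(T)=\mathbb E R_T .
$$

In [11], regret is defined as the number $\operatorname{Reg}(T)$, but the guarantee is phrased with high probability. We therefore bound both quantities.

### 3.4 Modeling Assumptions

**Assumption 1 (Boundedness).** All coordinates of $q$, $p_t$ and $r$ lie in $[-1,1]$.

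**Assumption 2 (Saturation).** The popularity bias $p_t(u,s)_i$ is the minimum of a cap $b_i(u,s)\in[0,b_{\max}]$ and a sum of nonnegative increments, one for each earlier round. Every earlier selection of the item in position $i$ of $s$ contributes at least $\alpha_{\min}>0$.

Each cap is reached after enough selections, so Assumption 1 gives $b_i\le1$. In particular, $a_t\in[-2,3]^M$.

**Assumption 3 (Linearity).** There are known features $x=(x_q,x_p)\in\mathbb R^d$, depending on $(u,s)$, and an unknown matrix $\Psi^*=(\Theta^*,\Phi^*)\in\mathbb R^{M\times d}$ such that $q=\Theta^*x_q$ and $b=\Phi^*x_p$.

**Assumption 4 (Scale).** The rows of $\Theta^*$ and $\Phi^*$ have norms at most $L_q$ and $L_p$ respectively, and $|x|\le1$. We set $L=L_q+L_p$.

The normalization $|x|\le1$ is implicit in [11], which inherits it from [2]. Let $\mathcal K$ be the set of *admissible* matrices $(\Theta,\Phi)$: those that obey these row bounds and satisfy $\Theta x_q\in[-1,1]^M$ and $\Phi x_p\in[0,1]^M$ for all $(u,s)$. This set is compact and convex, and contains $\Psi^*$.

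## 4 Bounding the Regret

### 4.1 The Quality Ranker

For $\Psi=(\Theta,\Phi)$, the value of a slate at saturation is

$$
f_\Psi(u,s)=\langle\Theta x_q,\;z(\Psi x+r)\rangle .
$$

Write $f=f_{\Psi^*}$, and note that $|f|\le1$ and $|U_t|\le1$. The *quality ranker* is a rule $\pi^*$ with $\pi^*(u)\in\arg\max_sf(u,s)$. Its mean value $\mu=\mathbb E_uf^{\pi^*}$ is our intermediate benchmark.

### 4.2 Variability as a Norm Inequality

**Assumption 5 (Variability).** There is $\rho\in(0,1)$ such that, for every rule $\pi$, with features evaluated at $(u,\pi(u))$,

$$
\mathbb E_u\begin{pmatrix}\rho\,x_qx_q^\top&x_qx_p^\top\\ x_px_q^\top&x_px_p^\top\end{pmatrix}\succeq0 .
$$

The least such $\rho$ is called $\rho_{\min}$ in [11]. Take any matrix $\Delta=(\Delta_q,\Delta_p)$ with $d$ columns, evaluate this quadratic form on each of its rows, and add. The result is

$$
(1-\rho)\,\mathbb E_u|\Delta_qx_q|^2\le\mathbb E_u|\Delta x|^2. \tag{1}
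$$

We use the assumption only in this form, and only for $\pi^*$ and the rules actually played.

### 4.3 The QP Ranker

Fix $\delta\in(0,1)$, $\lambda>0$ and a threshold $\tau\ge b_{\max}/\alpha_{\min}$. The choices in [11] are

$$
\lambda=1/\sqrt L,\qquad \tau=\tau_{\min}=\frac{8Mb_{\max}}{\alpha_{\min}}\log\frac{|\mathcal D|}{\delta}.
$$

An item $I$ is *mature* in round $t$ if $n_t(I)\ge\tau$. A round is *recorded* if every item of its slate is mature, and *skipped* otherwise. This is decided before the user selects. Write $x_t=x(u_t,s_t)$. In a recorded round popularity has saturated, so $a_t=\Psi^*x_t+r$ and $U_t=f(u_t,s_t)$.

Let $\mathcal H_t$ be the set of recorded rounds before $t$, and put

$$
V_t=\lambda I+\sum_{k\in\mathcal H_t}x_kx_k^\top,\qquad
\ell_t(\Psi)=\frac\lambda2|\Psi|^2-\sum_{k\in\mathcal H_t}\log z_{c_k}(\Psi x_k+r).
$$

The projected maximum likelihood estimator is

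$$
\hat\Psi_t\in\arg\min_{\Psi\in\mathcal K}\|\nabla\ell_t(\Psi)\|_{V_t^{-1}}. \tag{2}
$$

In [11] this gradient is written as $g(\Psi)-g(\hat\Psi^{\rm ML})$. The displays there omit the projection set, the factor $\lambda$ in $g$, and the no-selection term of the likelihood. We restore these following [2].

Set $\hat f_t=f_{\hat\Psi_t}$ and $\Lambda_t=d\log(1+t/(\lambda d))$. With the constants of [11], define

$$
\gamma_t=4e^4M^2\Big(\sqrt{\lambda M}\,L+2\sqrt{\log(1/\delta)+M\Lambda_t}\Big),\qquad
\beta_t=\Big(4\sqrt M+\frac1{\sqrt{1-\rho}}\Big)\gamma_t,
$$

$$
\epsilon_t(u,s)=\beta_t\|x(u,s)\|_{V_t^{-1}} .
$$

The ranker of [11] maximizes the estimated value plus the bonus $(\mathbb E_{t-1}\epsilon_t(u_t,s)^2)^{1/2}$. Since the slate itself depends on the user, this expression needs to be interpreted. We play $s_t=\pi_t(u_t)$ and allow either of the following readings, with ties broken in a fixed way.

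* **(A) The bonus is evaluated at the observed user:** $\pi_t(u)$ maximizes $\hat f_t(u,s)+\epsilon_t(u,s)$ over slates $s$.
* **(B) The bonus is averaged along a rule $s=\pi(u)$:** $\pi_t$ maximizes $\mathbb E_u\hat f_t^{\pi}+\|\epsilon_t^\pi\|_{L^2}$ over rules $\pi$.

The remaining reading is the most literal one. It chooses a slate for the observed user, but averages that slate's bonus over all users. It can have linear regret (Appendix A.1), so the theorem cannot hold for it.

**Theorem 1.** *Let Assumptions 1–5 hold, and put $K=150M\big(|\mathcal D|\lceil\tau\rceil+\log(3/\delta)\big)$. Under either (A) or (B), and for every $T\ge1$, the quantity*

$$
8\beta_T\sqrt{T\Big(\Lambda_T+\frac{d+2K}{\lambda}\Big)}+6K+12\lambda \tag{3}
$$

*bounds $\operatorname{Reg}(T)$, and bounds $R_T$ with probability at least $1-\delta$. In particular, for $\lambda=1/\sqrt L$ and $\tau=\tau_{\min}$, the regret is $O(F(T))$ in both senses.*

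The constants in the last statement are as follows. For $\delta\le1/2$, the regret is at most $CF(T)+C_0$, where $C$ is absolute and $C_0$ is independent of $T$. For larger $\delta$, the constant $C$ also absorbs a factor $1/\sqrt{\log(1/\delta)}$. More explicitly, for $T\ge d$ and $\delta\le1/2$, the bound (3) is at most

$$
C_L\,F(T)\sqrt{1+K/\Lambda_T}+6K, \tag{4}
$$

where $C_L$ depends only on $L$.

The number $K$ plays the role of the saturation constant suppressed in [11]. The calculation there treats it as a purely additive cost. Appendix A.2 shows that under (A) a term of order $\sqrt{KT}$ really occurs.

## 5 Related Work

**Popularity bias.** The model, the ranker, the variability condition and the rate $F(T)$ are due to Tennenholtz et al. [11]. We also follow them in using the quality ranker as a benchmark, and in splitting the value error into a quality term and a choice-probability term.

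**Generalized linear bandits.** The projected estimator and its analysis by monotonicity of the gradient go back to Filippi et al. [5]. The multinomial version is due to Amani and Thrampoulidis [2]. Mixtures of likelihood ratios are classical [10], and Gaussian mixtures underlie the self-normalized bound of [1]. Recent likelihood-based confidence sets include [4, 6, 8], and Lemma 2 is an instance of this method. Lemma 3 combines the log-determinant potential [1] with a trace potential of the kind studied in [3].

**Weak forms of optimism.** Xu and Zeevi [12] apply optimism to policies rather than actions, as reading (B) does. Quasi-optimism [9] allows a bonus that is too small for optimism and pays a residual term. Kirschner et al. [7] study unobserved linear rewards, and use a known context distribution to gain information through information directed sampling. Inequality (1) resembles their alignment conditions. We have not found the absorption argument of Lemma 1 in earlier work.

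## 6 Conclusion

Variability makes the bonus valid in mean square, and mean-square validity suffices to bound the regret. Together with a Gaussian integral and a counting argument, this proves the guarantee for the QP Ranker with its original confidence radius.

We kept that radius in order to match [11], and have not tried to improve the dependence on $M$. Our analysis also leaves aside the computational cost of the projection and of the maximization over slates.

## A Discussion

This appendix explains the form of Theorem 1. It is not needed for the proof.

### A.1 Averaging the Bonus of a Fixed Slate

Suppose that $s_t$ maximizes $\hat f_t(u_t,s)+(\mathbb E_u\epsilon_t(u,s)^2)^{1/2}$ over fixed slates $s$. Take $M=1$, items $\{1,2\}$, and users uniform on $\{1,2\}$. Let $r=0$, $x_p=0$, $x_q(u,s)=\mathbf 1\{s=u\}$ and $\Theta^*=L=\lambda=1$. All assumptions hold. Since $\tau_{\min}=0$, every round is recorded.

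By symmetry the two slates always have the same bonus, so the ranker is greedy. The first time it shows a matching item ($s=u$), the user declines with probability $1/(1+e)$. The estimate of $\Theta^*$ is then negative. From that point the ranker shows only mismatches, whose features vanish, and the estimate never changes.

Thus, with probability at least $1/(1+e)$, at most one match is shown. Each mismatch costs $e/(1+e)$, so

$$
\operatorname{Reg}(T)\ge\frac{e}{(1+e)^2}(T-1)\ge0.19\,(T-1).
$$

As $R_T\le T$ here, no sublinear bound on $R_T$ holds with probability $0.9$ either.

### A.2 The Saturation Constant

Consider reading (A) with the parameters of [11] and a fixed $\delta$. Take $M=1$, two items, $r=0$, $\Psi^*=(-1,1)$ and $L_q=L_p=1$. Each selection adds $\alpha$ to the popularity of the selected item. Choose $\alpha$ so small that $\tau\ge8$, let $T\ge2\tau$, and set $\eta=\sqrt{\tau/(4T)}$. The features $(x_q,x_p)$ are:

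| User | Probability | Item 1 | Item 2 |
|---|---|---|---|
| common | $1-\eta^2$ | $(\eta,\eta)$ | $(0,0)$ |
| rare | $\eta^2$ | $(0,1/2)$ | $(0,1)$ |

Here $\mathcal K=[-1,1]\times[0,1]$. Assumption 5 holds with $\rho=4/5$, because $(y+y')^2+y'^2/4\ge y^2/5$ for all real $y,y'$.

Rare users always receive item 2, which has the larger bonus. So while item 2 is immature, every recorded feature equals $(\eta,\eta)$. The squared objective in (2), at $\Psi=(\theta,\phi)$, is then $\lambda(\theta-\phi)^2/2$ plus a function of $\sigma=\theta+\phi$. Its minimizer is $(\hat\sigma/2,\hat\sigma/2)$ if $\hat\sigma\ge0$, and $(\hat\sigma,0)$ otherwise.

Consider a common user in such a round, and suppose that the round is good in the sense of Appendix B. For item 1,

$$
|\hat f_t|\le\eta|\hat\sigma|=|(\hat\Psi_t-\Psi^*)x|<\epsilon_t .
$$

Item 1 therefore has a positive index, while item 2 has index zero.

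So, until it matures, item 2 is shown only in rounds that are bad or have a rare user. By Lemma 2, the expected number of these rounds is at most $2\lambda\delta+\tau/4\le\tau/2$. With probability at least $1/2$ there are fewer than $\tau$ of them. In that case item 2 never matures, and at least $T/2$ rounds have $U_t\le-\eta/3$. Utility is never positive, and always showing item 2 earns zero. Hence

$$
\operatorname{Reg}(T)\ge\eta T/12=\sqrt{\tau T}/24 .
$$

In this example $K$ has order $\tau$. For $T=\lceil\tau^2\rceil$ the regret is $\Omega(\tau^{3/2})$, whereas $F(T)+K=O(\tau\log\tau)$.

### A.3 Variability Only for the Played Rules

If Assumption 5 is known only for the played rules, use (A) with the bonus

$$
\tilde\epsilon_t=\gamma_t\big(\sqrt M\,\|x\|_{V_t^{-1}}+\|(x_q,0)\|_{V_t^{-1}}\big).
$$

By (6) below, this dominates the error pointwise in every good round. The gap is therefore at most $2\tilde\epsilon_t^{\pi_t}$. Applying (1) to the matrix $V_t^{-1/2}$ gives $\|\tilde\epsilon_t^{\pi_t}\|_{L^2}\le\|\epsilon_t^{\pi_t}\|_{L^2}$. So Lemma 1, and with it Theorem 1, holds for this variant, which does not need to know $\rho$.

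## B Proof of Theorem 1

Call round $t$ *good* if $\|\hat\Psi_t-\Psi^*\|_{V_t}\le\frac23\gamma_t$, and *bad* otherwise. This depends only on earlier rounds. Let $w_t=\|x_t\|^2_{V_t^{-1}}$, and set

$$
N=\#\{t\le T:t\text{ is bad}\},\qquad
S=\sum_{t=1}^T\mathbb P_{t-1}(t\text{ is skipped}),\qquad
W=\sum_{t=1}^T\mathbb E_{t-1}w_t .
$$

Write $B=\Lambda_T+(d+2K)/\lambda$.

For any ranker, $|U_t-f(u_t,s_t)|\le2\cdot\mathbf 1\{t\text{ is skipped}\}$, and $\mathbb ES\le K$ by Lemma 3. Hence $v^*\le T\mu+2K$.

For the QP Ranker, Lemma 1 bounds $\mu-\mathbb E_{t-1}f(u_t,s_t)$ by $5\beta_t\sqrt{\mathbb E_{t-1}w_t}$ in a good round. In a bad round this difference is at most $2$. Summing, and using $\beta_t\le\beta_T$ and Cauchy–Schwarz, we obtain

$$
R_T\le5\beta_T\sqrt{TW}+2N+2S+2K. \tag{5}
$$

Lemmas 2 and 3 give $\mathbb EN\le2\lambda\delta$, $\mathbb ES\le K$ and $\mathbb EW\le B$. By Jensen's inequality, (3) bounds $\operatorname{Reg}(T)$.

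By Markov's inequality, $N\le6\lambda$ except with probability $\delta/3$. By Lemma 3, $S\le2K$ and $W\le2B$ except with probability $2\delta/3$. Since $5\sqrt2<8$, (3) also bounds $R_T$ with probability at least $1-\delta$.

Finally, let $\lambda=1/\sqrt L$. As $T\to\infty$, we have $\Lambda_T\sim d\log(1+TL/d)$ and $\gamma_T\sim8e^4M^{2.5}\sqrt{\Lambda_T}$. So (3) is asymptotic to

$$
64e^4M^{2.5}\Big(4\sqrt M+\frac1{\sqrt{1-\rho}}\Big)\,d\sqrt T\,\log\Big(1+\frac{TL}d\Big),
$$

and is therefore at most $CF(T)+C_0$ for all $T$. For $T\ge d$ and $\delta\le1/2$, up to factors depending only on $L$, we have $d\lesssim\Lambda_T\lesssim d\log(1+TL/d)$ and $\gamma_T\lesssim M^{2.5}\sqrt{\Lambda_T\log(1/\delta)}$. This gives (4). ∎

**Lemma 1 (Optimism in mean square).** *In a good round, under either (A) or (B),*

$$
\mu-\mathbb E_uf^{\pi_t}\le5\|\epsilon_t^{\pi_t}\|_{L^2}=5\beta_t\sqrt{\mathbb E_{t-1}w_t}.
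$$

*Proof.* Fix the past. Write $\Delta=(\Delta_q,\Delta_p)=\hat\Psi_t-\Psi^*$, $e_t=|\hat f_t-f|$, and $\|\cdot\|$ for $\|\cdot\|_{L^2}$. We have

$$
\hat f_t-f=\langle\Delta_qx_q,\;z(\hat\Psi_tx+r)\rangle+\langle q,\;z(\hat\Psi_tx+r)-z(\Psi^*x+r)\rangle .
$$

Now $|z|\le1$, $|q|\le\sqrt M$, and $z$ is $1$-Lipschitz by Lemma 4. Thus

$$
e_t\le|\Delta_qx_q|+\sqrt M\,|\Delta x| . \tag{6}
$$

In a good round, $|\Delta x|\le\frac23\gamma_t\|x\|_{V_t^{-1}}$. The matrix $\Delta$ is fixed by the past, so (1) applies to it. For every rule $\pi$, we conclude that

$$
\|e_t^\pi\|\le\Big(\frac1{\sqrt{1-\rho}}+\sqrt M\Big)\big(\mathbb E_u|\Delta x^\pi|^2\big)^{1/2}\le\tfrac23\|\epsilon_t^\pi\| . \tag{7}
$$

Let $g=f^{\pi^*}-f^{\pi_t}\ge0$. Under (A), comparing the indices of $\pi_t(u)$ and $\pi^*(u)$ shows that, for every user,

$$
0\le g+\epsilon_t^{\pi^*}\le e_t^{\pi^*}+e_t^{\pi_t}+\epsilon_t^{\pi_t}.
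$$

Take norms, and use (7) together with $0\le\epsilon_t^{\pi^*}\le g+\epsilon_t^{\pi^*}$:

$$
\|g+\epsilon_t^{\pi^*}\|\le\tfrac23\|g+\epsilon_t^{\pi^*}\|+\tfrac53\|\epsilon_t^{\pi_t}\| .
$$

All these functions are bounded, so $\mathbb E_ug\le\|g+\epsilon_t^{\pi^*}\|\le5\|\epsilon_t^{\pi_t}\|$.

Under (B), comparing the objectives of $\pi_t$ and $\pi^*$ gives

$$
\mathbb E_ug+\|\epsilon_t^{\pi^*}\|\le\|e_t^{\pi^*}\|+\|e_t^{\pi_t}\|+\|\epsilon_t^{\pi_t}\|,
$$

and (7) yields $\mathbb E_ug\le\frac53\|\epsilon_t^{\pi_t}\|$. ∎

## C Useful Lemmas

**Lemma 2 (Few bad rounds).** $\mathbb EN\le2\lambda\delta$.

*Proof.* Let $A$ be the Jacobian of $z$. The second derivative of $\ell_t$ at $\Psi$ in the direction $\Delta$ is

$$
\lambda|\Delta|^2+\sum_{k\in\mathcal H_t}(\Delta x_k)^\top A(\Psi x_k+r)\,(\Delta x_k).
$$

By Lemma 4, it is at most $\|\Delta\|_{V_t}^2$ everywhere, and at least $\|\Delta\|_{V_t}^2/(67M^2)$ on $\mathcal K$.

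Put $G=\nabla\ell_t(\Psi^*)$. For $\Delta=\hat\Psi_t-\Psi^*$, the lower bound and (2) give

$$
\frac{\|\Delta\|_{V_t}^2}{67M^2}\le\langle\nabla\ell_t(\hat\Psi_t)-G,\;\Delta\rangle\le2\|G\|_{V_t^{-1}}\|\Delta\|_{V_t}.
$$

Since $134<\frac23\cdot4e^4$, round $t$ is good whenever $\|G\|_{V_t^{-1}}\le\gamma_t/(4e^4M^2)$.

Let $\nu$ be the law of an $M\times d$ matrix with independent $\mathcal N(0,1/\lambda)$ entries, and define

$$
Z_t=\int\prod_{k\in\mathcal H_t}\frac{z_{c_k}(\Psi x_k+r)}{z_{c_k}(\Psi^*x_k+r)}\,d\nu(\Psi).
$$

Whether round $k$ is recorded is decided before $c_k$ is drawn. If it is recorded, its ratio has conditional mean one. Hence $\mathbb EZ_t=1$.

The upper bound on the second derivative gives $\ell_t(\Psi^*+\Delta)\le\ell_t(\Psi^*)+\langle G,\Delta\rangle+\frac12\|\Delta\|_{V_t}^2$ for all $\Delta$. Integrating this Gaussian bound,

$$
\begin{aligned}
Z_t&=\Big(\frac\lambda{2\pi}\Big)^{Md/2}e^{-\lambda|\Psi^*|^2/2}\int e^{\ell_t(\Psi^*)-\ell_t(\Psi^*+\Delta)}\,d\Delta\\
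&\ge\det(V_t/\lambda)^{-M/2}\exp\Big(\tfrac12\|G\|_{V_t^{-1}}^2-\tfrac\lambda2|\Psi^*|^2\Big).
\end{aligned}
$$

We have $|\Psi^*|^2\le ML^2$. Also, AM–GM applied to the eigenvalues gives $\log\det(V_t/\lambda)\le\Lambda_{t-1}\le\Lambda_t$. Therefore

$$
\|G\|_{V_t^{-1}}^2\le\lambda ML^2+M\Lambda_t+2\log Z_t .
$$

If $Z_t\le e^{3\Lambda_t/2}/\delta$, the right side is at most $\lambda ML^2+4M\Lambda_t+2\log(1/\delta)\le(\gamma_t/(4e^4M^2))^2$, and the round is good. Markov's inequality and $e^{\Lambda_t}\ge1+t/\lambda$ now give

$$
\mathbb EN\le\delta\sum_{t\ge1}(1+t/\lambda)^{-3/2}\le2\lambda\delta. \qquad\blacksquare
$$

**Lemma 3 (Counting).** *For any ranker, $\mathbb ES\le K$ and $\mathbb EW\le B$. With probability at least $1-2\delta/3$, both $S\le2K$ and $W\le2B$.*

*Proof.* Let $X_t$ indicate that an immature item is selected in round $t$. Each item can be selected at most $\lceil\tau\rceil$ times while immature. The slate of a skipped round contains an immature item, which is selected with probability at least $1/(150M)$ by Lemma 4. Thus

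$$
\sum_tX_t\le|\mathcal D|\lceil\tau\rceil,\qquad S\le150M\sum_t\mathbb E_{t-1}X_t. \tag{8}
$$

Let $Y_t=w_t\mathbf 1\{t\text{ is recorded}\}$. By the rank-one update formulas, a recorded round increases $\log\det V_t-\operatorname{tr}V_t^{-1}$ by

$$
\log(1+w_t)+\frac{|V_t^{-1}x_t|^2}{1+w_t}\ge\frac{w_t}{1+w_t}+\frac{w_t^2}{1+w_t}=w_t,
$$

where we used $|x_t|\le1$. Telescoping, and using $w_t\le1/\lambda$ in skipped rounds, we get

$$
\sum_tY_t\le\Lambda_T+\frac d\lambda,\qquad W\le\sum_t\mathbb E_{t-1}Y_t+\frac S\lambda. \tag{9}
$$

Taking expectations in (8) and (9) proves the first claim.

For the second, let $\xi_t\in[0,1]$ be any adapted sequence. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_{t-1}e^{-\xi_t}\le e^{-\mathbb E_{t-1}\xi_t/2}$. So $\exp\sum_t(\frac12\mathbb E_{t-1}\xi_t-\xi_t)$ has mean at most one. By Markov's inequality, except with probability $\delta/3$,

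$$
\sum_t\mathbb E_{t-1}\xi_t\le2\sum_t\xi_t+2\log(3/\delta).
$$

Apply this to $X_t$ and to $\lambda Y_t$. Then (8) gives $S\le2K$, and (9) gives

$$
W\le2\Lambda_T+\frac{2d+2\log(3/\delta)+2K}\lambda\le2B. \qquad\blacksquare
$$

**Lemma 4 (Softmax bounds).** *The Jacobian $A=\operatorname{diag}(z)-zz^\top$ satisfies $0\preceq A\preceq I$ everywhere. On $[-2,3]^M$, we have $z_i\ge1/(150M)$ for $1\le i\le M$, and $A\succeq I/(67M^2)$.*

*Proof.* The matrix $A$ is a covariance matrix, and $A\preceq\operatorname{diag}(z)\preceq I$. On $[-2,3]^M$,

$$
1/z_0\le1+Me^3,\qquad 1/z_i\le1+e^2+(M-1)e^5\le150M .
$$

Direct multiplication shows that $A^{-1}=\operatorname{diag}(1/z_i)+\mathbf 1\mathbf 1^\top/z_0$. Using $M-1\le M^2/4$, the largest eigenvalue of $A^{-1}$ is at most

$$
\max_{i\ge1}\frac1{z_i}+\frac M{z_0}\le\Big(2+e^2+e^3+\frac{e^5}4\Big)M^2<67M^2. \qquad\blacksquare
$$
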